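# Correlated Local Perturbation over Large Domains: The Optimal Trade-off Between Report Length and Accuracy under Collusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlating the perturbations of different data contributors can make locally private frequency estimation much more accurate. We determine how much can be gained when each of $n$ contributors holds one of $k$ values and sends a single $b$-bit report. The correlation may be arbitrary but must be independent of the data. The collector's whole view must be $(\varepsilon,\delta)$-differentially private, where $\varepsilon$ is fixed and $\delta\le 1/k$.

If a constant fraction of the contributors may collude with the collector, the optimal total mean squared error is $\Theta(nk/b)$ for $3\le b\le c_\varepsilon k$ and $n\ge k^2/b$. Independent perturbation has error $\Theta(nk)$, so correlation is worth a factor of order $b$. For large $n$ we extend this to every linear workload, up to a logarithmic factor in $b$ and a small additive term.

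Even if nobody colludes, some frequency has mean squared error $\Omega(n/b^2)$ once $k\ge C_\varepsilon b$. With polylogarithmic reports over a large domain, therefore, no hidden correlation improves polynomially on the $\sqrt n$ error of local privacy. The lower bounds rest on an entropy inequality for the increments of an arbitrary vector-valued function of a short report.

**Keywords:** local differential privacy, correlated perturbation, frequency estimation, communication complexity

## 1 Introduction

Local Differential Privacy (LDP) lets a data collector learn population statistics without being trusted with anyone's data. Its basic task is frequency estimation, for which Randomized Response (RR) [2] and its descendants [3, 4] are widely used. The cost is accuracy. At a fixed privacy budget, independent perturbation estimates each of $k$ counts with variance of order $n$. One-bit reports achieve this order, and longer reports cannot improve it [5–8].

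Zheng et al. [1] proposed correlating the perturbations. Their Joint Randomized Response (JRR) pairs contributors in secret and gives partners negatively correlated coins. Correlation can be very powerful: with real-valued reports, Pathegama et al. [10] approach the accuracy of a trusted curator for a scalar sum, even if all contributors but one collude with the collector.

Most applications, however, have large domains and short reports. Zheng et al. observe that the advantage of their $k$-ary mechanism fades as $k$ grows, and they suggest combining JRR with hashing. *How much accuracy can any form of correlation gain over a large domain when reports are short?* LDP lower bounds do not answer this, because they assume independent perturbation. Compression lower bounds do not answer it either, because $\lceil\log_2k\rceil$ bits describe a value exactly.

In this paper we answer the question up to constant factors when a constant fraction of the contributors may collude. Table 1 shows the result. Our contributions are as follows, for fixed $\varepsilon$ and $\delta\le1/k$.

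- **Frequency estimation.** Let $3\le b\le c_\varepsilon k$ and $n\ge k^2/b$. Every non-interactive mechanism that tolerates $M$ colluders has total mean squared error $\Omega((M+1)k/b)$. A purely private mechanism that tolerates $n-1$ colluders achieves $O(nk/b)$ (Theorems 3 and 6).
- **All linear workloads.** For large $n$ and $M=\Omega(n)$, an explicit spectral quantity determines the optimal error, up to a logarithmic factor in the report length and a small additive term. Privately aggregating a random linear sketch is optimal in this sense among all non-interactive encodings, correlations and estimators (Theorems 4 and 5).
- **No collusion.** If $k\ge C_\varepsilon b$, every non-interactive mechanism has mean squared error $\Omega(n/b^2)$ on some count, even when the collector has no accomplice (Theorem 7).

**Table 1.** Optimal total mean squared error for large $n$ and fixed $\varepsilon$.

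| Setting | Error | Range |
|---|---|---|
| No privacy [8, 9] | $\Theta(nk/2^b)$ | $2^b\ll k$ |
| Independent perturbation [5–8] | $\Theta(nk)$ | $b\ge1$ |
| Correlated perturbation, $M=\Omega(n)$ (this paper) | $\Theta(nk/b)$ | $3\le b\ll k$ |

Section 2 sets up the problem, and Section 3 gives two examples. Section 4 presents our mechanism and Section 5 the lower bounds. Section 6 covers related work, and Section 7 lists open problems. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Problem Formulation

Contributor $i\in[n]$ holds a value $x_i\in[k]$. A *linear workload* is a list of vectors $v_1,\dots,v_k\in\mathbb R^d$, and the collector wants to learn $f(x)=\sum_iv_{x_i}$. In *frequency estimation*, $v_z=e_z$ is the $z$-th unit vector, so $f(x)=(n_1,\dots,n_k)$ lists the counts.

A trusted setup, such as the auxiliary server of [1], draws a public string $P$ and private strings $R_1,\dots,R_n$. Their joint distribution and their lengths are arbitrary, but they are independent of the data. The strings include all coins that are used later.

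In a *non-interactive $b$-bit mechanism*, $b\ge1$, contributor $i$ sends an identified report $y_i\in\{0,1\}^b$ determined by $(x_i,R_i,P)$. In a *sequential* mechanism, $y_i$ may also depend on $y_1,\dots,y_{i-1}$. The collector outputs any function $\hat f(P,y)$. We measure utility by

$$\mathrm{MSE}=\max_x\mathrm E\|\hat f-f(x)\|_2^2 .$$

For frequency estimation we also use $\mathrm{MSE}_\infty=\max_{x,z}\mathrm E(\hat n_z-n_z)^2$. A mechanism is *unbiased* if $\mathrm E\hat f=f(x)$ for every $x$.

### 2.2 Privacy under Collusion

Two distributions are $(\varepsilon,\delta)$-*close* if the probability of any event under either one is at most $e^\varepsilon$ times its probability under the other, plus $\delta$.

**Definition 1.** A mechanism is $(\varepsilon,\delta,M)$-*private*, where $0\le M\le n-1$, if the following holds for every fixed set $\mathcal C$ of at most $M$ contributors. Whenever two datasets differ in a single entry outside $\mathcal C$, the two distributions of $(P,R_{\mathcal C},y_1,\dots,y_n)$ are $(\varepsilon,\delta)$-close.

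The guarantee in [1] concerns one report together with the colluders' coins. Definition 1 covers all reports, since the collector sees them all. The difference matters. If everyone adds the same secret uniform shift modulo $k$, each report is uniform, yet every difference $x_i-x_j$ is exposed.

### 2.3 The Spectral Tail of a Workload

For a distribution $p$ on $[k]$, let $\Sigma_p$ be the covariance matrix of $v_X$ with $X\sim p$. Let $\lambda_1(p)\ge\lambda_2(p)\ge\cdots$ be its eigenvalues. For an integer $m\ge1$, define

$$T_m=\max_p\ \frac1m\Big(\sum_{j>m}\sqrt{\lambda_j(p)}\Big)^2 .$$

Throughout, $\|\cdot\|$ is the Euclidean norm and entropy is measured in nats.

## 3 Impact of Correlation over a Large Domain

Both examples use $k$-bit reports $y_i=e_{x_i}\oplus Z_i$, where the bits $Z_{iz}$ are independent Bernoulli$(q)$ variables.

**Example 1 (Independent perturbation).** Take $q=1/(1+e^{\varepsilon/2})$, as in RAPPOR [3].

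**Estimation.** The collector outputs $\hat n_z=(\sum_iy_{iz}-nq)/(1-2q)$.

**Data privacy.** Changing a value changes two bits of its encoding, so each report is $\varepsilon$-LDP.

**Data utility.** Every contributor adds noise to every count, so $\mathrm{MSE}=\Theta_\varepsilon(nk)$.

**Example 2 (Correlated perturbation).** Take $q=1/(1+e^{\varepsilon/4})$. The setup draws all the $Z_i$ and publishes *hints* $h_z=\sum_iZ_{iz}+L_z$, where the $L_z$ are independent Laplace variables of scale $4/\varepsilon$. Given the hints, the perturbations are correlated.

**Estimation.** The collector outputs $\hat n_z=(\sum_iy_{iz}-h_z)/(1-2q)$.

**Data privacy.** Fix $y_i$ and the coins of everyone else. Changing $x_i$ changes two bits of $Z_i=y_i\oplus e_{x_i}$. This costs $\varepsilon/2$ in the probability of $Z_i$ and $\varepsilon/2$ in the density of the hints. The mechanism is thus $(\varepsilon,0,n-1)$-private.

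**Data utility.** We have $\sum_iy_{iz}-h_z=\sum_{i:x_i=z}(1-2Z_{iz})-L_z$. Each contributor now adds noise to one count only, so $\mathrm{MSE}=O_\varepsilon(n+k)$.

For $n\ge k$, correlation has gained a factor of order $k$ by using $k$ bits. Three questions follow.

1. What part of this gain survives with $b\ll k$ bits?
2. Could a better encoding keep all of it, as hashing does for independent perturbation?
3. Does it help to keep the correlation secret from the collector?

## 4 Hinted Sketching

We first generalize Example 2 to sums of integers and then choose which integers to sum.

### 4.1 A General Mechanism

There is a finite set of *cells*. Contributor $i$ receives a public set $J_i$ of at most $B$ cells and converts $x_i$, possibly at random, into integers $(a_{ij})_{j\in J_i}$. They satisfy $|a_{ij}|\le A$, and at most $s$ of them are nonzero, where $A,s\ge1$. The collector wants the cell totals $t_j=\sum_{i:j\in J_i}a_{ij}$.

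Let $Q\ge8A$ be a power of two, and let $[t]$ be the residue of $t$ modulo $Q$ in $[-Q/2,Q/2)$. Put

$$\alpha=e^{-\varepsilon/(4sA)},\qquad\beta=\frac{\alpha}{(1-\alpha)^2},\qquad\Lambda=(\beta+1)Q,$$

$$D(t)=[t]-\beta\big([t+1]-2[t]+[t-1]\big).$$

The decoder $D$ has period $Q$, and $|D|\le\Lambda$. The mechanism has three steps.

1. **Setup.** For each $i$ and $j\in J_i$, independently draw an integer $N_{ij}$ with $\Pr[N_{ij}=t]\propto\alpha^{|t|}$ and give it to contributor $i$. Publish $h_j=\sum_iD(N_{ij})+L_j$, where the $L_j$ are independent Laplace variables of scale $8s\Lambda/\varepsilon$.
2. **Perturbation.** Contributor $i$ sends $y_{ij}=a_{ij}+N_{ij}\bmod Q$ for $j\in J_i$. This takes $B\log_2Q$ bits.
3. **Estimation.** The collector computes $\hat t_j=\sum_iD(y_{ij})-h_j$.

### 4.2 Data Privacy Analysis

**Theorem 1.** *The mechanism is $(\varepsilon,0,n-1)$-private.*

The proof is in Appendix A.

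### 4.3 Data Utility Analysis

Let $\nu=9\Lambda^2\alpha^{Q/8}$ and $\nu_0=128s^2\Lambda^2/\varepsilon^2$.

**Theorem 2.** *We have $\hat t_j-t_j=\sum_i\xi_{ij}-L_j$. Given the sets and the entries, all $\xi_{ij}$ and $L_j$ are independent with mean zero. Moreover, $\mathrm{Var}[\xi_{ij}]\le\nu$, $\mathrm{Var}[L_j]=\nu_0$, and $\xi_{ij}=0$ whenever $a_{ij}=0$.*

The proof is in Appendix B.

### 4.4 Choice of the Sketch

For frequency estimation we use a Hadamard count sketch, as in [8, 25]. Values are placed in $B$ buckets. Each contributor enters a sign in the bucket of their own value and zero in the other buckets. By Theorem 2, the zeros add no variance.

**Theorem 3.** *Fix $\varepsilon>0$ and let $3\le b\le k\le n$. There is an unbiased, non-interactive, $(\varepsilon,0,n-1)$-private $b$-bit mechanism for frequency estimation with*

$$\mathrm{MSE}=O_\varepsilon(nk/b).$$

*If also $b\ge b_0(\varepsilon)$ and $n\ge k\log^2b$, there is such a mechanism with $\mathrm{MSE}_\infty=O_\varepsilon(n\log\log b\,/\,b)$.*

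For a general workload, each contributor reports a few coordinates sampled from a suitable orthonormal basis.

**Theorem 4.** *Let the workload have diameter at most $1$, and let $1\le m\le d$, $0<\varepsilon\le1$ and $0<\eta\le1/2$. There is an unbiased, non-interactive, $(\varepsilon,0,n-1)$-private mechanism with*

$$b=O\Big(m\log\frac d{\varepsilon\eta}\Big),\qquad\mathrm{MSE}\le n(T_m+\eta)+\Big(\frac d{\varepsilon\eta}\Big)^{O(1)} .$$

The proofs are in Appendices C and D.

## 5 Limits of Correlated Perturbation

### 5.1 An Entropy Inequality

A function of a $b$-bit report can take values that span $2^b$ dimensions. The next lemma shows that its increments nevertheless behave as if only $O(b)$ dimensions were available. We read the ratio as zero when $\Delta=0$.

**Lemma 1.** *Let $(Y,Y',S)$ be jointly distributed, where $Y$ and $Y'$ have the same distribution on a finite set and $S\in\mathbb R^r$. Suppose that*

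$$\mathrm E[SS^\top\mid Y]\preceq\kappa I\qquad\text{and}\qquad\mathrm E[SS^\top\mid Y']\preceq\kappa I .$$

*Then for every function $\varphi$ with values in $\mathbb R^r$, the increment $\Delta=\varphi(Y)-\varphi(Y')$ satisfies*

$$\mathrm E\,\frac{\langle\Delta,S\rangle^2}{\|\Delta\|^2}\le2\kappa H(Y).$$

The proof is in Appendix E. The bound is sharp up to the factor $2\ln2$. To see this, take a random edge of $\{0,1\}^b$, let $\varphi$ be the identity, and let $S=\sqrt b\,\Delta$.

In our applications, $Y$ and $Y'$ are the reports that one contributor would send on two independent values $X$ and $X'$ with the same private string. For frequency estimation, think of $S=\sqrt k\,e_X$. Privacy gives the first hypothesis, and independence gives the second. An accurate estimator should move by about $e_X-e_{X'}$, which makes the left side about $k/2$. The lemma rules this out when $b\ll k$.

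### 5.2 With Colluding Contributors

**Theorem 5.** *Let $\delta\le1/k$ and $m=\lceil600e^\varepsilon b\rceil$. Consider a $b$-bit mechanism for any linear workload. Assume that it is unbiased or that $n\ge n_0$, where $n_0$ depends only on the workload and $m$.*

*(a) If it is non-interactive and $(\varepsilon,\delta,M)$-private, then $\mathrm{MSE}\ge(M+1)T_m$.*

*(b) If it is sequential and $(\varepsilon,\delta,n-1)$-private, then $\mathrm{MSE}\ge nT_m$.*

*(c) Suppose it is non-interactive and its estimator is additive, $\hat f=\sum_i\varphi_i(P,y_i)$. Then $\mathrm{MSE}\ge nT_m$ holds as soon as, for each $i$, the distributions of $(P,y_i)$ under any two values of $x_i$ are $(\varepsilon,\delta)$-close.*

Theorems 4 and 5 bound the error per contributor above and below by the same sequence $T_m$. Their indices differ by a logarithmic factor. For frequency estimation even this factor disappears.

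**Theorem 6.** *Let $\delta\le1/k$, $m=\lceil600e^\varepsilon b\rceil$ and $k\ge8m$. Every non-interactive $(\varepsilon,\delta,M)$-private $b$-bit mechanism for frequency estimation satisfies*

$$\mathrm{MSE}\ge\frac{(M+1)k}{16m}\quad\text{if it is unbiased or }n\ge k^2/b,$$

$$\mathrm{MSE}_\infty\ge\frac{M+1}{16m}\quad\text{if }n\ge2560m .$$

*In the settings of Theorem 5(b) and (c), these bounds hold with $n$ in place of $M+1$. Together with Theorem 3, the optimal non-interactive MSE is $\Theta(nk/b)$ when $\varepsilon$ is fixed, $M=\Omega(n)$, $b\ge3$ and $n\ge k^2/b$.*

Both theorems are proved in Appendix F.

### 5.3 Without Colluding Contributors

JRR relies on hiding the correlation, and Theorem 6 says little when $M$ is small. The next theorem needs no colluders.

**Theorem 7.** *Let $k_0=\lceil200e^{4\varepsilon+16}b\rceil$, $k\ge k_0$ and $\delta\le1/\ln k_0$. For every $n$, every non-interactive $(\varepsilon,\delta,0)$-private $b$-bit mechanism for frequency estimation satisfies*

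$$\mathrm{MSE}_\infty\ge\frac n{96\,b\,k_0}=\Omega_\varepsilon\Big(\frac n{b^2}\Big).$$

Hence a root mean squared error of $n^{1/2-c}$ on every count requires $b=\Omega_\varepsilon(\min\{k,n^c\})$ when $\delta\le1/k$.

The proof, in Appendix G, gives the collector a second report from a fraction $1/(8b)$ of the contributors. This is too little information to reveal most values. It is enough, however, to average out the estimator's own fluctuations, after which Lemma 1 applies.

### 5.4 Discussions

**Extensions of JRR.** The $k$-ary and hashed versions of JRR in [1] use additive estimators, so Theorem 5(c) applies under that paper's single-report privacy notion. At fixed $\varepsilon$ and large $k$, no choice of correlation or group size improves their worst-case MSE over that of independent LDP by more than $O(\log k)$ and $O(1)$, respectively. The gains that [1] reports for binary data are unaffected.

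**Other workloads.** For the threshold counts $\#\{i:x_i\le j\}$, the uniform distribution gives $\lambda_j=1/(4k\sin^2\frac{\pi j}{2k})$ for $j<k$. Hence $T_m\ge k\ln^2(k/(m+1))/(\pi^2m)$ for $m<k$. For $d$ distinct nonconstant $\pm1$ parities of a binary record, $T_m\ge(d-m)^2/m$ for $m<d$. This holds even when the report is long enough to contain the raw record.

**Relationship with the shuffle model.** With a shuffler and several messages per contributor, polylogarithmic communication gives polylogarithmic error [18]. Take $k=n$, $\delta=n^{-2}$ and fixed $\varepsilon$. By Theorem 7, non-interactive correlated perturbation needs $n^{1/2-o(1)}$ bits per report to reach polylogarithmic $\mathrm{MSE}_\infty$. By Theorem 6 it needs $n^{1-o(1)}$ bits if $M=\Omega(n)$.

## 6 Related Work

The optimal accuracy of independent perturbation is well understood [4–6], including under communication limits [7, 8]. Edmonds, Nikolov and Ullman [19] and Nikolov and Tang [20] characterize the error of linear queries through factorization norms. The sum $\sum_j\sqrt{\lambda_j}$ comes from that line of work. Our $T_m$ removes its $m$ largest terms, squares the rest, and divides by $m$.

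Correlated perturbation has been studied for binary reports [1, 12], Gaussian noise [11] and general additive noise [10], and correlation also improves non-private quantization [13]. Our hints are a discrete way to cancel noise in the aggregate, as is done in [10]. The sketch in Theorem 3 follows [8, 25], and the sampling in Theorem 4 follows unbiased sparsification [21]. The decoder $D$ is the usual deconvolution of two-sided geometric noise. Our main contribution is the lower bounds.

Our model is a differentially private relative of private simultaneous messages [16] and non-interactive secure computation [17]. Chen et al. [14] prove communication lower bounds for frequency estimation under a secure aggregation constraint and combine sketches with secure aggregation. See [15] for mean estimation. Our lower bounds assume only differential privacy of the view.

Lemma 1 uses the identity of Guo, Shamai and Verdú [22]. The use of Gaussian observations to trade entropy for variance appears in [23, 24]. We handle biased estimators by the integration by parts behind the van Trees inequality [26].

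## 7 Conclusions and Future Works

At a fixed privacy budget and with a constant fraction of colluders, correlation divides the error of large-domain frequency estimation by a factor proportional to the report length. Hinted sketches attain this rate and are nearly optimal for every linear workload when $n$ is large.

Several questions remain. Without collusion, our bounds on $\mathrm{MSE}_\infty$ differ by a factor of about $b$, and we do not prove a total error of order $nk/b$ for non-additive estimators. Our bounds concern mean squared error and computationally unbounded adversaries. They do not cover fully interactive protocols. We have not optimized the constants or the dependence on $\varepsilon$.

## References

1. Y. Zheng, S. R. Seeam, Y. Hu, R. Zhang, Y. Zhang. Locally differentially private frequency estimation via joint randomized response. arXiv:2505.10349, 2025.
2. S. L. Warner. Randomized response: a survey technique for eliminating evasive answer bias. *JASA*, 1965.
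3. Ú. Erlingsson, V. Pihur, A. Korolova. RAPPOR: randomized aggregatable privacy-preserving ordinal response. *CCS*, 2014.
4. T. Wang, J. Blocki, N. Li, S. Jha. Locally differentially private protocols for frequency estimation. *USENIX Security*, 2017.
5. J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.
6. M. Ye, A. Barg. Optimal schemes for discrete distribution estimation under locally differential privacy. *IEEE Trans. Inf. Theory*, 2018.
7. J. Acharya, Z. Sun. Communication complexity in locally private distribution estimation and heavy hitters. arXiv:1905.11888.
8. W.-N. Chen, P. Kairouz, A. Özgür. Breaking the communication-privacy-accuracy trilemma. arXiv:2007.11707.
9. Y. Han, A. Özgür, T. Weissman. Geometric lower bounds for distributed parameter estimation under communication constraints. *COLT*, 2018.
10. M. Pathegama, S. Avasarala, V. R. Cadambe, J. Ziani. Local differential privacy with correlated noise achieves central-DP optimal cost. arXiv:2605.30476.
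11. S. Vithana, V. R. Cadambe, F. P. Calmon, H. Jeong. Correlated privacy mechanisms for differentially private distributed mean estimation. arXiv:2407.03289.
12. H. A. Salehi, M. J. Mia, S. S. Pradhan, M. H. Amini, F. Shirani. CorBin-FL: a differentially private federated learning mechanism using common randomness. arXiv:2409.13133.
13. A. T. Suresh, Z. Sun, J. H. Ro, F. Yu. Correlated quantization for distributed mean estimation and optimization. arXiv:2203.04925.
14. W.-N. Chen, A. Özgür, G. Cormode, A. Bharadwaj. The communication cost of security and privacy in federated frequency estimation. arXiv:2211.10041.
15. W.-N. Chen, C. A. Choquette-Choo, P. Kairouz, A. T. Suresh. The fundamental price of secure aggregation in differentially private federated learning. *ICML*, 2022.
16. U. Feige, J. Kilian, M. Naor. A minimal model for secure computation. *STOC*, 1994.
17. A. Beimel, A. Gabizon, Y. Ishai, E. Kushilevitz, S. Meldgaard, A. Paskin-Cherniavsky. Non-interactive secure multiparty computation. *CRYPTO*, 2014.
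18. B. Ghazi, N. Golowich, R. Kumar, R. Pagh, A. Velingker. On the power of multiple anonymous messages. arXiv:1908.11358.
19. A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.
20. A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. *ITCS*, 2024.
21. H. Wang et al. ATOMO: communication-efficient learning via atomic sparsification. *NeurIPS*, 2018.
22. D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
23. R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*, 2020.
24. A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.
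25. Apple Differential Privacy Team. Learning with privacy at scale. 2017.
26. R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

## Appendix A. Proof of Theorem 1

Condition on the public sets and on everything held by contributors other than $i$. This has the same distribution under both datasets and is independent of $(N_{ij})_j$ and $(L_j)_j$.

Let $\bar q$ be the distribution of $N_{ij}$ modulo $Q$, and let $\ell$ be the Laplace density. Given entries $a=(a_j)$, the report of contributor $i$ and the hints in $J_i$ have joint density

$$\prod_{j\in J_i}\bar q(y_{ij}-a_j)\;\ell\big(h_j-c_j-D(y_{ij}-a_j)\big),$$

where the $c_j$ are fixed by the conditioning. The other hints do not depend on $a$.

Two admissible entry vectors differ in at most $2s$ cells and by at most $2sA$ in $\ell_1$ norm. Adjacent values of $\bar q$ differ by a factor of at most $1/\alpha$. So the product of the $\bar q$ terms changes by a factor of at most $\alpha^{-2sA}=e^{\varepsilon/2}$.

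The arguments of $\ell$ change by at most $4s\Lambda$ in total, which gives another factor $e^{\varepsilon/2}$. The bound holds for every pair of entry vectors, so it survives a random choice of entries. ∎

## Appendix B. Proof of Theorem 2

The error has the stated form with $\xi_{ij}=D(a_{ij}+N_{ij})-D(N_{ij})-a_{ij}$. This vanishes when $a_{ij}=0$.

Substitution shows that $q(t)=\frac{1-\alpha}{1+\alpha}\alpha^{|t|}$ satisfies

$$q(t)-\beta\big(q(t+1)-2q(t)+q(t-1)\big)=\mathbf 1[t=0].$$

Summation by parts gives $\mathrm E\,D(a+N_{ij})=[a]=a$ for $|a|\le A$. Hence $\mathrm E\,\xi_{ij}=0$.

We have $D(t)=t$ for $|t|\le Q/2-2$, and in particular for $|t|\le Q/4$. So $\xi_{ij}=0$ unless $|N_{ij}|>Q/8$, an event of probability at most $\alpha^{Q/8}$. Since $|\xi_{ij}|\le3\Lambda$, its variance is at most $\nu$. The variance of $L_j$ is twice its squared scale. ∎

## Appendix C. Proof of Theorem 3

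Let $1\le B\le k$. Let $g$ be the least power of two with $g\ge k/B$, so that $g\le2k/B$. Publish a uniformly random injection $z\mapsto(\mathrm{bk}(z),\mathrm{col}(z))$ of $[k]$ into $[B]\times[g]$. Let $\mathsf H$ be a $g\times g$ Hadamard matrix.

The cells are $[g]\times[B]$. Contributor $i$ receives an independent uniform public row $r_i\in[g]$, and $J_i=\{r_i\}\times[B]$. Its only nonzero entry is $\mathsf H[r_i,\mathrm{col}(x_i)]$, in cell $(r_i,\mathrm{bk}(x_i))$. Thus $s=A=1$. The collector outputs

$$\hat n_z=\sum_{r\in[g]}\mathsf H[r,\mathrm{col}(z)]\;\hat t_{(r,\mathrm{bk}(z))}.$$

Given the injection, the contributors' terms in this sum are independent. There are three cases.

- If $x_i=z$, the term has mean $1$ and variance at most $\nu$.
- If $x_i\ne z$ lies in the bucket of $z$, the term has mean $0$, because distinct columns of $\mathsf H$ are orthogonal. Its variance is at most $1+\nu$.
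- Otherwise the term is $0$.

Two distinct values share a bucket with probability at most $1/B$. The Laplace variables add variance $g\nu_0$. Therefore $\hat n_z$ is unbiased and

$$\mathrm E(\hat n_z-n_z)^2\le\nu n_z+\frac{(1+\nu)n+2\nu_0k}B .$$

For the first claim, take $Q=8$ and $B=\lfloor b/3\rfloor$. Then $\nu,\nu_0=O_\varepsilon(1)$, and we sum over $z$.

For the second claim, take the least admissible $Q$ with $\nu\le1/b$. Then $Q=O_\varepsilon(\log b)$ and $\nu_0=O_\varepsilon(\log^2b)$. Take $B=\lfloor b/\log_2Q\rfloor$, which is positive for $b\ge b_0(\varepsilon)$. ∎

## Appendix D. Proof of Theorem 4

**Choosing the basis.** Let $B=2m+1$. Consider the compact convex set of symmetric matrices $\Gamma$ with $I/d\preceq\Gamma\preceq I$ and $\operatorname{tr}\Gamma\le B$. The function $\operatorname{tr}(\Sigma_p(\Gamma^{-1}-I))$ is convex in $\Gamma$ and concave in $p$.

Fix $p$ and put $t=\sum_{j>m}\sqrt{\lambda_j(p)}$. Take $\Gamma$ diagonal in an eigenbasis of $\Sigma_p$. Give it entry $1$ for $j\le m$ and entry $\max\{1/d,\min\{1,m\sqrt{\lambda_j}/t\}\}$ for $j>m$, reading $0/0$ as $0$. This matrix is feasible, and its value is at most $t^2/m\le T_m$.

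By the minimax theorem, a single $\Gamma$ has value at most $T_m$ for all $p$. A second application, over $p$ and a point $c$ in the convex hull of the workload, gives a point $c$ with

$$(v_z-c)^\top(\Gamma^{-1}-I)(v_z-c)\le T_m\qquad\text{for all }z.\tag{1}$$

**Sampling.** Write $\Gamma=\sum_j\pi_ju_ju_j^\top$ with orthonormal $u_j$. The cells are $[d]$. Draw independent public sets $J_i$ with $\Pr[j\in J_i]=\pi_j$ and $|J_i|\le B$. To do so, place half-open intervals of lengths $\pi_j$ end to end and select those that meet a uniformly shifted copy of $\mathbb Z$.

Let $\zeta=\sqrt{\eta/(2B)}$. For $j\in J_i$, let $a_{ij}$ be an unbiased random rounding of $\langle u_j,v_{x_i}-c\rangle/(\zeta\pi_j)$ to an adjacent integer. We may take $s=B$ and $A=\lceil d/\zeta\rceil$.

Since $\beta\le(4sA/\varepsilon)^2$, some admissible $Q=O((sA/\varepsilon)^2)$ gives $\nu\le1$. This yields the stated report length and $\nu_0=(d/(\varepsilon\eta))^{O(1)}$.

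**Error.** The collector outputs $nc+\zeta\sum_j\hat t_ju_j$. The sampling, rounding and aggregation errors each have mean zero given the earlier stages, so their second moments add.

Per contributor, sampling adds at most $T_m$ by (1), rounding adds at most $B\zeta^2/4$, and the $\xi_{ij}$ add at most $B\zeta^2$. The last two sum to less than $\eta$. The Laplace variables add $d\zeta^2\nu_0$ in total. ∎

## Appendix E. Proof of Lemma 1

Let $U=\varphi(Y)$, and let $Z$ be an independent standard Gaussian vector in $\mathbb R^r$. For $t>0$ define

$$m_t(z)=\mathrm E[U\mid U+Z/\sqrt t=z],\qquad\mathrm{mmse}(t)=\mathrm E\|U-m_t(U+Z/\sqrt t)\|^2 .$$

The identity of [22] states that $\frac d{dt}I(U;\sqrt t\,U+Z)=\frac12\mathrm{mmse}(t)$ whenever $\mathrm E\|U\|^2<\infty$. The mutual information is at most $H(Y)$, so

$$\int_0^\infty\mathrm{mmse}(t)\,dt\le2H(Y).\tag{2}$$

Let $\gamma_t$ be the density of $Z/\sqrt t$, and define the random overlap

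$$w_t(z)=\min\{\gamma_t(z-\varphi(Y)),\ \gamma_t(z-\varphi(Y'))\}.$$

For fixed $Y$ and $Y'$, we have $\int w_t(z)\,dz=\Pr[|Z_1|\ge\sqrt t\,\|\Delta\|/2]$. Hence, when $\Delta\ne0$,

$$\int_0^\infty\!\!\int w_t(z)\,dz\,dt=\frac{4\,\mathrm EZ_1^2}{\|\Delta\|^2}=\frac4{\|\Delta\|^2}.\tag{3}$$

For every $t$ and $z$,

$$\langle\Delta,S\rangle^2\le2\langle\varphi(Y)-m_t(z),S\rangle^2+2\langle\varphi(Y')-m_t(z),S\rangle^2 .$$

Multiply by $w_t(z)$, integrate over $z$ and $t$, and take expectations. By (3), the left side becomes $4\,\mathrm E[\langle\Delta,S\rangle^2/\|\Delta\|^2]$.

In the first term on the right, bound $w_t(z)$ by $\gamma_t(z-\varphi(Y))$ and condition on $Y$. By the hypothesis and (2), this term is at most

$$2\kappa\int_0^\infty\!\!\int\mathrm E\big[\gamma_t(z-\varphi(Y))\,\|\varphi(Y)-m_t(z)\|^2\big]\,dz\,dt=2\kappa\int_0^\infty\mathrm{mmse}(t)\,dt\le4\kappa H(Y).$$

The second term obeys the same bound, because $Y'$ has the distribution of $Y$. Dividing by $4$ proves the lemma. ∎

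## Appendix F. Proofs of Theorems 5 and 6

We first record a standard consequence of privacy.

**Lemma 2.** *Let $X\sim p$ take finitely many values. Suppose the distributions of $V$ given the different values of $X$ are pairwise $(\varepsilon,\delta)$-close. Let $G$ be the event that the posterior probability of the true value of $X$, given $V$, is at most $2e^\varepsilon p(X)$. Then $\Pr[G^c\mid X=z]\le2\delta$ for every $z$ in the support of $p$.*

*Proof.* Let $E_z$ be the set of outcomes of $V$ at which the posterior probability of $z$ exceeds $2e^\varepsilon p(z)$. Privacy, followed by Bayes' rule, gives

$$\Pr[E_z\mid X=z]\le e^\varepsilon\Pr[E_z]+\delta\le\tfrac12\Pr[E_z\mid X=z]+\delta.\qquad∎$$

Both theorems follow from the next statement. In cases (b) and (c), set $M=n-1$.

**Proposition 1.** *Let $\delta\le1/k$ and $m=\lceil600e^\varepsilon b\rceil$. Let $u_1,\dots,u_r$ be orthonormal eigenvectors of some $\Sigma_p$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_r>0$ and $r>m$. Put*

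$$\bar v=\mathrm E_p\,v_X,\qquad w_j(z)=\frac{\langle u_j,v_z-\bar v\rangle}{\sqrt{\lambda_j}},\qquad L=\max_{z:\,p(z)>0}\|w(z)\|_1 .$$

*Consider a $b$-bit mechanism of type (a), (b) or (c) in Theorem 5. If it is unbiased or $n\ge160L^2r/m$, then*

$$\mathrm{MSE}\ge\frac{M+1}m\Big(\sum_{j=m+1}^r\sqrt{\lambda_j}\Big)^2 .$$

*Proof.* Write $\sigma^2=\mathrm{MSE}$.

**Step 1: flatten the spectrum.** Since $r>m$, continuity gives $\mu>0$ such that the numbers $a_j=\min\{\sqrt{\lambda_j},\mu\}$ have sum $\tau=m\mu$. At most $m$ of them equal $\mu$. Therefore

$$\tau\ge\sum_{j>m}\sqrt{\lambda_j},\qquad\sum_ja_j^2\le\mu\tau=\tau^2/m .$$

Suppose, for a contradiction, that $\sigma^2<(M+1)\tau^2/m$.

Define $g_j(z)=a_jw_j(z)$ and $F_j=a_j\lambda_j^{-1/2}\langle u_j,\hat f-n\bar v\rangle$. The linear map applied here is a contraction. So $F$ estimates $\sum_ig(x_i)$ with mean squared error at most $\sigma^2$ on every dataset.

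**Step 2: find a distribution at which $F$ responds to the data.** For $\theta\in[-\frac1{2L},\frac1{2L}]^r$, draw the values independently from $p_\theta(z)=p(z)(1+\langle\theta,w(z)\rangle)$. This lies between $p/2$ and $3p/2$. Its score is $\psi=w/(1+\langle\theta,w\rangle)$. Since $\mathrm E_pw=0$ and $\mathrm E_pww^\top=I$,

$$\mathrm E_\theta\psi=0,\qquad\mathrm E_\theta\psi\psi^\top\preceq2I,\qquad\mathrm E_\theta g_j=a_j\theta_j,\qquad\mathrm E_\theta\|g\|^2\le\frac{3\tau^2}{2m}.$$

The bias $\mathcal B(\theta)=\mathrm E_\theta[F-\sum_ig(x_i)]$ is a polynomial in $\theta$, and $\|\mathcal B(\theta)\|\le\sigma$. Put $\rho_i=\mathrm E_\theta\langle F,\psi(x_i)\rangle$. Differentiation gives

$$\sum_i\rho_i=\operatorname{div}\mathrm E_\theta F=n\tau+\operatorname{div}\mathcal B(\theta).$$

Average over $\theta$ with density $\prod_j2L\cos^2(\pi L\theta_j)$. This density vanishes on the boundary, and its Fisher information has trace $4\pi^2L^2r$. By integration by parts and Cauchy–Schwarz, the average of $\operatorname{div}\mathcal B$ is at least $-2\pi L\sqrt r\,\sigma$.

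This is at least $-n\tau/2$ when $n\ge160L^2r/m$, because $\sigma^2<n\tau^2/m$. For an unbiased mechanism, $\mathcal B=0$. In either case we can fix $\theta$ with

$$\frac1n\sum_i\rho_i\ge\frac\tau2 .\tag{4}$$

**Step 3: bound the increments by the error.** Split the contributors into at most $2n/(M+1)$ groups, each of size at most $M+1$. For a group $\mathcal I$, first reveal $P$, all private strings, and the values outside $\mathcal I$. Then reveal the values in $\mathcal I$ in increasing order of index. Let $d_i$ be the martingale increment of $F$ when $x_i$ is revealed.

The increments of the error $F-\sum_jg(x_j)$ are $d_i-(g(x_i)-\mathrm E_\theta g)$. They are orthogonal, so their second moments sum to at most $\sigma^2$ within each group. It follows that

$$\frac1n\sum_i\mathrm E\|d_i\|^2\le\frac{4\sigma^2}{M+1}+\frac{3\tau^2}m<\frac{7\tau^2}m .\tag{5}$$

**Step 4: apply Lemma 1.** Fix $i\in\mathcal I$. In cases (a) and (b), let $W$ consist of:

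- the public string $P$;
- the private strings of $\mathcal I\setminus\{i\}$;
- the values of the earlier members of $\mathcal I$;
- the values and reports of all contributors outside $\mathcal I$.

In case (b) nobody lies outside $\mathcal I$. Let $\varphi(c)$ be the average of $F$ over the later values in $\mathcal I$ when report $i$ is set to $c$. The function $\varphi$ is determined by $W$, because $W$ suffices to simulate the other members of $\mathcal I$. In case (c), let $W=P$ and let $\varphi$ be the $i$-th summand of $F$.

Let $X=x_i$, and let $X'$ be an independent copy. Let $Y$ and $Y'$ be the reports of contributor $i$ on $X$ and $X'$, with the same strings and the same earlier reports. Put $\Delta=\varphi(Y)-\varphi(Y')$.

In all three cases, $d_i$ equals $\varphi(Y)$ minus its average over $X$. Also, $X$ is independent of $(W,Y')$, and $Y$ and $Y'$ have the same distribution given $W$. Consequently

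$$\mathrm E\|\Delta\|^2=2\,\mathrm E\|d_i\|^2,\qquad\rho_i=\mathrm E\langle\Delta,\psi(X)\rangle .$$

The pair $V=(W,Y)$ satisfies the hypothesis of Lemma 2. In cases (a) and (b), it is a function of the view of the coalition $\mathcal I\setminus\{i\}$ and of the other contributors' values. In case (c), this is the assumption.

Let $G$ be the event of Lemma 2 for the prior $p_\theta$, and put $S=\psi(X)\mathbf 1_G$. Then

$$\mathrm E[SS^\top\mid W,Y]\preceq2e^\varepsilon\,\mathrm E_\theta\psi\psi^\top\preceq4e^\varepsilon I,\qquad\mathrm E[SS^\top\mid W,Y']\preceq2I .$$

Apply Lemma 1 given $W$. On $G^c$, use $\mathrm E[\|\psi(X)\|^2\mathbf 1_{G^c}]\le4\delta r\le4$, which holds because $r<k$. We obtain

$$\mathrm E\,\frac{\langle\Delta,\psi(X)\rangle^2}{\|\Delta\|^2}\le8e^\varepsilon b\ln2+4\le10e^\varepsilon b\le\frac m{60}.$$

By Cauchy–Schwarz, $\rho_i^2\le\frac m{30}\mathrm E\|d_i\|^2$. Averaging over $i$ and using (4) and (5) gives $\tau^2/4<7\tau^2/30$, which is false. ∎

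*Proof of Theorem 5.* There is nothing to prove if $T_m=0$. Otherwise, apply Proposition 1 to a distribution $p$ that attains $T_m$, using all its nonzero eigenvalues. ∎

*Proof of Theorem 6.* Take $p$ uniform, $r=\lfloor k/2\rfloor$ and $u_j=(e_{2j}-e_{2j-1})/\sqrt2$. Then $\lambda_j=1/k$, $L^2=k/2$ and $r-m\ge k/4$.

Proposition 1 gives $\mathrm{MSE}\ge(M+1)k/(16m)$ if the mechanism is unbiased or $n\ge40k^2/m$. The last condition follows from $n\ge k^2/b$.

For $\mathrm{MSE}_\infty$, restrict the inputs and the estimator to $8m$ values. The condition becomes $n\ge2560m$, and we divide the bound by $8m$. ∎

## Appendix G. Proof of Theorem 7

Restrict the inputs and the estimator to $k_0$ values, and write $k=k_0$. Put $\gamma=1/(8b)$ and $\kappa=e^{4\varepsilon+16}$.

Draw $x,x'\in[k]^n$ independently and uniformly. Let $y$ and $y'$ be their reports under the same setup, and let $\sigma^2=\mathrm E\|\hat f(P,y)-f(x)\|^2$. It suffices to prove $\sigma^2\ge n/(96b)$, and we may assume that $\sigma^2$ is finite.

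Let $U$ be an independent random set that contains each contributor independently with probability $\gamma$. Put $V=(P,y,U,y'_U)$.

**Step 1: most values remain uncertain given $V$.** Lemma 2 gives

$$H(x_i\mid P,y,x_{-i})\ge(1-2\delta)\ln\frac k{2e^\varepsilon}\ge\ln k-\varepsilon-\ln2-2 .$$

The set $U$ is independent of $(x,P,y)$, and $H(y'_U\mid U)\le\gamma nb\ln2$. Hence

$$\sum_iH(x_i\mid V)\ge H(x\mid V)\ge\sum_iH(x_i\mid P,y,x_{-i})-\frac{n\ln2}8\ge n(\ln k-\varepsilon-3).$$

Let $\pi_i$ be the posterior probability of the true $x_i$ given $V$, and let $G_i$ be the event $\pi_i\le\kappa/k$. Then $\mathrm E\ln(k\pi_i)=\ln k-H(x_i\mid V)$. The negative part of $\ln(k\pi_i)$ has expectation at most $1/e$, because $t\ln(1/t)\le1/e$. Markov's inequality gives

$$\frac1n\sum_i\Pr[G_i^c]\le\frac{\varepsilon+4}{\ln\kappa}=\frac14 .\tag{6}$$

**Step 2: averaging over $U$ reduces the fluctuations.** For $i\notin U$, let $W_i=(P,y_{-i},U,y'_U)$. Define $\varphi_i(c)$ as the average of $\hat f$ over the following report vectors. Report $i$ equals $c$, each report $j\in U$ is an independent fair choice between $y_j$ and $y'_j$, and every other report equals $y_j$.

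The function $\varphi_i$ is determined by $W_i$. Define $\Delta_i$ and $\xi_i$ by

$$\Delta_i=\varphi_i(y_i)-\varphi_i(y'_i)=e_{x_i}-e_{x'_i}+\xi_i .$$

For $\omega\in\{\pm1\}^n$, let $g(\omega)$ be the error vector of $\hat f$ when contributor $j$ uses $x_j$ if $\omega_j=1$ and $x'_j$ otherwise. Expand $g(\omega)=\sum_{J\subseteq[n]}\hat g(J)\prod_{j\in J}\omega_j$. Parseval's identity gives $\mathrm E\sum_J\|\hat g(J)\|^2=\sigma^2$.

The vector $\xi_i$ is the difference of $g$ in coordinate $i$, averaged over $\omega_U$, with the remaining signs equal to $1$. Exchanging $x_j$ and $x'_j$ preserves the joint distribution. We may therefore make the remaining signs uniform without changing $\mathrm E\|\xi_i\|^2$. Thus

$$\sum_i\mathrm E\big[\mathbf 1_{i\notin U}\|\xi_i\|^2\big]=4\,\mathrm E\sum_J|J|(1-\gamma)^{|J|}\|\hat g(J)\|^2\le\frac{4\sigma^2}{e\gamma}.$$

By Markov's inequality,

$$\frac1n\sum_i\Pr\big[i\notin U,\ \|\xi_i\|>\tfrac12\big]\le\frac{6\sigma^2}{\gamma n}.\tag{7}$$

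**Step 3: apply Lemma 1.** Condition on $W_i$, with $i\notin U$. Then $y_i$ and $y'_i$ have the same distribution. Take $S=\sqrt k\,e_{x_i}\mathbf 1_{G_i}$.

The definition of $G_i$ gives $\mathrm E[SS^\top\mid W_i,y_i]\preceq\kappa I$. Since $x_i$ is independent of $(W_i,y'_i)$, we also have $\mathrm E[SS^\top\mid W_i,y'_i]\preceq I$. Lemma 1 therefore bounds the conditional expectation of $\langle\Delta_i,S\rangle^2/\|\Delta_i\|^2$ by $2\kappa b\ln2$.

Let $E_i$ be the event that $i\notin U$, $x_i\ne x'_i$, $\|\xi_i\|\le1/2$ and $G_i$ holds. On $E_i$, coordinate $x_i$ of $\Delta_i$ is at least $1/2$, and $\|\Delta_i\|\le2$. The ratio is then at least $k/16$. Hence

$$\Pr[E_i]\le\frac{32\kappa b\ln2}k .$$

Since $k\ge200\kappa b$, we get $\Pr[E_i]+\Pr[x_i=x'_i]\le1/8$. Also $\Pr[i\in U]\le1/8$.

Either $E_i$ holds or one of its four conditions fails. Averaging over $i$ and using (6) and (7),

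$$1\le\frac18+\frac18+\frac14+\frac{6\sigma^2}{\gamma n}.$$

Therefore $\sigma^2\ge\gamma n/12=n/(96b)$. For some dataset, one of the $k_0$ counts has mean squared error at least $\sigma^2/k_0$. ∎
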